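# Logarithmic Accuracy Implies Efficiency in Known-Sensor Hidden Markov Models with Arbitrarily Rare Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the transition matrix of a finite hidden Markov model whose observation matrix is known, fixed, positive and of full row rank. The transition probabilities are positive but may depend arbitrarily on the sample size $N$, so the chain may mix slowly, be nearly periodic, or have rare states. We prove that if some estimator has relative error $o(1/\log N)$ in every entry, uniformly near the true matrix, then local likelihood maximization on the same data attains the Cramér–Rao bound. The global maximum likelihood estimator attains the bound whenever this accuracy is possible, even by pairwise tests, from $o(N/\log N)$ samples and every initial state. Efficiency holds for the absolute and relative errors of the matrix as a whole, and for the Kullback–Leibler loss. Moments of consecutive observations, of any fixed order, can require nearly the square of the sample size that the likelihood needs.

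## I. Introduction

The events of interest in a *hidden Markov model* (HMM), such as faults and regime changes, are often rare. The classical theory of *maximum likelihood* (ML) estimation [2]–[4] fixes the transition matrix and lets the record grow, so that every transition eventually occurs a positive fraction of the time. It does not say how long the record must be before ML becomes efficient.

Mattila, Rojas, Krishnamurthy and Wahlberg [1] showed that, when the sensor is known, a convex moment estimate followed by one Newton–Raphson step is asymptotically efficient. Their analysis fixes the chain and uses a prior lower bound on its stationary distribution. In their experiments the asymptotic behaviour appears at about $10^5$ samples. This raises the question of when efficient identification first becomes possible for a given chain. There might be a long intermediate regime in which the transition probabilities can be located roughly but the Cramér–Rao bound is out of reach.

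We show that, for a known positive sensor of full row rank, no such regime remains once the relative error is $o(1/\log N)$. No bound on the mixing time, the stationary distribution or the smallest transition probability is assumed.

The main idea is to use the sensor inversion behind the moment estimator of [1] at a single time, while conditioning on all other observations. This shows that multiplication by a function of one hidden state is bounded in the norm that defines the Fisher information of the observations. The higher-order terms of the likelihood are therefore controlled by the first-order term, even in directions where the sensor destroys almost all of the information.

For a fixed sensor of this kind and positive transition matrices, the contributions are:

- a uniform quadratic expansion of the likelihood whenever the Cramér–Rao relative errors are $o(1/\log N)$, whereas efficiency requires them to be $o(1)$;
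- a proof that any estimator with locally uniform relative error $o(1/\log N)$ can be made efficient without more data, and that global ML needs essentially one logarithmic factor more data than is necessary for that accuracy;
- a family of chains on which ML is efficient while the empirical moments of any fixed order are asymptotically uninformative.

Section II formulates the problem and Section III gives the estimators. Section IV states the main results and Section V compares them with methods of moments. Complete proofs are in the appendices.

### Related Work

Finite-sample error bounds for known emissions appear in [5] and [6, Thm. 10]. Bounds for Baum–Welch and for near-maximizers of the likelihood appear in [7] and [8]. They depend on quantitative mixing, positivity or occupancy conditions and do not reach the Cramér–Rao constant. Minimax rates near independence are known for two states [9]. Prediction is possible without mixing [10], but it does not require recovering the parameters. The entropy rate under rare transitions is studied in [11].

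Le Cam and Yang [12] showed that local asymptotic normality survives loss of information. Their result works at the scale of the complete-data errors, which can be much smaller than the errors here. We know of no earlier efficiency theorem that covers general sequences of transition matrices approaching the boundary.

An informative sensor is known to make the filter stable without mixing [13], at an exponential rate [14]. We need a complex-analytic version of this fact. Our proof of it combines an information chain rule, as used in [10], with the exterior-power method of [15]. Complex extensions of filters were used in [16].

## II. Preliminaries and Problem Formulation

Distributions are row vectors, and functions of the state are column vectors. The norm $\|\cdot\|$ is the largest modulus of an entry. The product $\circ$ acts entrywise, as do $|\cdot|$, exponentials, logarithms and quotients. Constants $c,C>0$ depend only on the sensor unless stated otherwise. "With high probability" means with probability tending to one.

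### A. Problem Formulation

The hidden chain $x_t\in\{1,\dots,X\}$ has transition matrix $P$ and initial distribution $\pi_0$. The sensor is $B_{iy}=\Pr[y_t=y\mid x_t=i]$, with $y$ in a finite alphabet $\mathcal Y$. We observe $y_0,\dots,y_{N-1}$ and write $l_N(Q)$ for the log-likelihood of a stochastic matrix $Q$. Relative error is measured by
$$\rho(P,Q)=\|\log(Q/P)\|\in[0,\infty].$$

The relative perturbations of a positive $P$ form the space
$$\mathcal T=\Big\{g\in\mathbb R^{X\times X}:\sum_jP_{ij}g_{ij}=0\text{ for all }i\Big\},$$
of dimension $d=X(X-1)$. Let $S(g)$ be the derivative of $l_N$ at $P$ in the direction $P\circ g$. The Fisher information of the whole record is $J(g)=|g|_J^2=\mathbb E\,S(g)^2$. Put
$$r_N=\sup_{g\ne0}\frac{\|g\|}{|g|_J},\qquad \sigma_N=\sup_{g\ne0}\frac{\|P\circ g\|}{|g|_J}.$$
These are the largest relative and absolute Cramér–Rao standard errors of an entry of $P$.

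When $r_N<\infty$, define $\xi\in\mathcal T$ by $\langle\xi,g\rangle_J=S(g)$. The covariance of $P\circ\xi$ is exactly the Cramér–Rao matrix. Let $D_N(P\|Q)$ be the Kullback–Leibler divergence between the laws of the record.

**Definition 1.** Along a sequence $P=P_N$, an estimator $\hat P$ is *efficient* if the coordinates of $\xi$ in a $J$-orthonormal basis converge in distribution to $\mathcal N(0,I_d)$, and
$$(\hat P-P)/P=\xi+o_p(r_N),\qquad \hat P-P=P\circ\xi+o_p(\sigma_N),\tag{1}$$
$$2D_N(P\|\hat P)=|\xi|_J^2+o_p(1).\tag{2}$$

The relative and absolute Frobenius errors then behave as those of a Gaussian with the Cramér–Rao covariance, and (2) has a $\chi^2_d$ limit. The definition makes no separate claim for an entry whose own standard error is negligible on both scales in (1).

Since $(\hat P-P)/P\ge-1$, efficiency is impossible unless $r_N\to0$.

**Problem 1.** Determine, for each $P$, how large $N$ must be for efficient estimation.

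Our benchmark is the amount of data needed merely to locate $P$.

**Definition 2.** The *identification time* $n(P,\delta)$ is the least $n$ with the following property. For every stochastic $Q$ with $\rho(P,Q)\ge\delta$, some test of $P$ against $Q$ based on $n$ observations has both error probabilities at most $1/4$, from every initial state.

The test may depend on both matrices. With fewer than $n(P,\delta)$ observations, there is a $Q$ such that no estimator has error below $\delta/2$ with probability $3/4$ at both $P$ and $Q$, from every initial state.

## III. Uniformly Efficient Two-Step Algorithm

Fix a tolerance $\delta=\delta_N=o(1/\log N)$.

### Step 1. Rough Initial Estimate

Take any estimator $\tilde P$ such that
$$\sup_{Q:\,\rho(P,Q)\le4\delta}\Pr\nolimits_Q[\rho(\tilde P,Q)>\delta]\to0.\tag{3}$$
For a fixed positive $P$, inverting the empirical pair moments as in [1] gives (3) with $\delta=N^{-1/4}$.

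### Step 2. Local Likelihood Maximization

Using the same record, let $\hat P_{\rm 2S}$ maximize $l_N$, to within $o_p(1)$, over the polytope $\{Q:\rho(\tilde P,Q)\le2\delta\}$.

One pass over the data suffices for this step. By Lemmas 2 and 3 below, with high probability $l_N-l_N(P)$ is holomorphic and bounded by $N$ on a complex neighbourhood of $P$ of relative radius $c/\log N$. Its Taylor polynomial of degree $\lceil\log N\rceil$ at $\tilde P$ is therefore accurate to $o(1)$ on the polytope. The forward recursion, run in truncated power series, computes the Taylor polynomial of $l_N$ in $N(\log N)^{O(X^2)}$ arithmetic operations.

We also consider $\hat P_{\rm ML}$, any maximizer of $l_N$ to within $o_p(1)$ over all stochastic matrices. It needs neither an initial estimate nor a tolerance.

## IV. Analysis

**Assumption 1.** The matrix $B$ is known and fixed, has positive entries, and has rank $X\ge2$. The matrix $P$ has positive entries. Both $P$ and $\pi_0$ may depend on $N$ in any way.

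By the rank condition, there are functions $\varphi_i$ on $\mathcal Y$ with
$$\sum_yB_{jy}\varphi_i(y)=\mathrm I\{i=j\}.\tag{4}$$
Let $\mathcal F_t=\sigma(y_0,\dots,y_{t-1})$. The following lemma drives the analysis.

**Lemma 1.** Under Assumption 1, fix $t_0<t$ and condition on $\mathcal F_{t_0}$. For a complex function $H$ of $x_{t_0},\dots,x_{t-1}$, let $\|H\|_*$ be the conditional $L^2$ norm of $\mathbb E[H\mid\mathcal F_t]$. If $f$ is a function of at most two of these states, then
$$\|fH\|_*\le C\|f\|\,\|H\|_* .$$
The constant does not depend on $P$, $t_0$ or $t$.

*Proof.* For an observation word $w$, put
$$\mu_H(w)=\sum_x\Pr[x\mid\mathcal F_{t_0}]\,H(x)\prod_\tau B_{x_\tau w_\tau},$$
so that $\|H\|_*^2=\sum_w|\mu_H(w)|^2/\mu_1(w)$. Let $w^{\tau,y}$ be $w$ with its symbol at time $\tau$ replaced by $y$. By (4),
$$\mu_{\mathrm I\{x_\tau=i\}H}(w)=B_{iw_\tau}\sum_y\varphi_i(y)\,\mu_H(w^{\tau,y}).$$
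Positivity of $B$ gives $\mu_1(w^{\tau,y})\le C\mu_1(w)$. Cauchy–Schwarz now proves the claim for $f=\mathrm I\{x_\tau=i\}$. A general $f$ is a linear combination of at most $X^2$ products of two such indicators. ∎

**Theorem 1.** Suppose that Assumption 1 holds and $r_N\log N\to0$. Let $r_N=o(\delta)$ and $\delta=o(1/\log N)$. The stochastic matrices with $\rho(P,Q)\le3\delta$ can be parametrized as $Q=Q_g$, $g\in\mathcal T$, with $g=\log(Q/P)+O(\rho(P,Q)^2\log N)$, so that, uniformly over them,
$$l_N(Q_g)-l_N(P)=S(g)-\tfrac12J(g)+o_p(1)\big(1+J(g)\big).\tag{5}$$
Moreover, an estimator $\hat P$ is efficient if $\rho(P,\hat P)\le3\delta$ with high probability and
$$l_N(\hat P)\ge\max_{\rho(P,Q)\le\delta}l_N(Q)-o_p(1).$$

*Proof (outline).* The argument has five parts.

1. The filter forgets its start within $O(\log N)$ steps, also for complex perturbations of $P$.
2. We choose coordinates that spread the row-sum constraint over that many steps.
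3. In these coordinates, Lemma 1 shows that block likelihood ratios are nearly linear.
4. The score is asymptotically normal, by a regeneration argument.
5. The Schwarz lemma makes the linearization uniform.

Appendix A gives the full proof. ∎

Expansion (5) includes local asymptotic normality. By the Hájek–Le Cam theorem [17, Ch. 8], the errors in (1) are therefore locally asymptotically minimax.

The main theorem has no hypothesis on the Fisher information.

**Theorem 2.** Suppose that Assumption 1 holds and $\delta=o(1/\log N)$.

(a) If $\tilde P$ satisfies (3), then $r_N=o(\delta)$ and $\hat P_{\rm 2S}$ is efficient.

(b) If $n(P,\delta)=o(N/\log N)$, then $r_N=o(\delta)$ and $\hat P_{\rm ML}$ is efficient.

Both statements remain true if the estimators compute the likelihood from the uniform initial distribution, so $\pi_0$ need not be known.

*Proof (outline).* Either hypothesis forces $D_N(P\|Q)\to\infty$ at distance about $3\delta$ from $P$. The linearization shows that this divergence is close to $J/2$, whatever the size of $J$. Hence $r_N=o(\delta)$, and Theorem 1 applies. See Appendix B. ∎

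## V. Comparison with Methods of Moments

Fix $0<\gamma<1/2$. Let $P^\varepsilon$ have off-diagonal entries $\varepsilon$ in row 1 and $\eta=\varepsilon^\gamma$ in every other row. State 1 represents normal operation, and the other states are rare faults. The chain leaves state 1 about once in $1/\varepsilon$ steps, so order $1/\varepsilon$ samples are necessary even with a perfect sensor.

**Theorem 3.** Let $B$ satisfy Assumption 1, and let $P=P^\varepsilon$ and $x_0=1$. Suppose that $\varepsilon\to0$ and
$$N\varepsilon/\log^7(1/\varepsilon)\to\infty,\qquad N\varepsilon^{2-2\gamma}\to0.$$

(a) The estimator $\hat P_{\rm ML}$ is efficient.

(b) For every fixed $m$, consider the counts of all words formed by $m$ consecutive observations. The total variation distance between their joint law under $P^\varepsilon$ and their joint law under a chain that never leaves state 1 tends to zero.

The proof is in Appendix C. Since $\gamma$ is arbitrary, the gap in sample size is nearly quadratic. The case $m=2$ covers the first step of [1]. Throughout this range its input cannot reveal that faults occur, although the likelihood estimates all their rates consistently in relative error.

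## VI. Conclusion

For a fixed, known, positive sensor of full row rank, a locally uniform relative error of $o(1/\log N)$ can always be improved to the Cramér–Rao bound on the same data. This holds along every sequence of positive transition matrices. We do not know whether the condition $r_N\log N\to0$ can be weakened to the necessary condition $r_N\to0$. The results do not cover exact zeros or a growing state space, and the cost of Step 2 grows quickly with $X$.

## References

[1] R. Mattila, C. R. Rojas, V. Krishnamurthy and B. Wahlberg, "Asymptotically efficient identification of known-sensor hidden Markov models," arXiv:1702.00155, 2017.

[2] L. E. Baum and T. Petrie, "Statistical inference for probabilistic functions of finite state Markov chains," *Ann. Math. Statist.*, 1966.

[3] P. J. Bickel, Y. Ritov and T. Rydén, "Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models," *Ann. Statist.*, 1998.

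[4] O. Cappé, E. Moulines and T. Rydén, *Inference in Hidden Markov Models*. Springer, 2005.

[5] A. Kontorovich, B. Nadler and R. Weiss, "On learning parametric-output HMMs," arXiv:1302.6009, 2013.

[6] "Algorithmic optimal transport for time series and dynamical systems: sharp interaction thresholds, predictive kernels, and sampling limits," arXiv:2612.32583, 2026.

[7] F. Yang, S. Balakrishnan and M. J. Wainwright, "Statistical and computational guarantees for the Baum–Welch algorithm," *J. Mach. Learn. Res.*, 2017.

[8] J. Zhang, S. Amin, J. Zhang and P. Jaillet, "From likelihood convergence to parameter convergence in POMDPs," arXiv:2611.12575, 2026.

[9] K. Abraham, Z. Naulet and E. Gassiat, "Fundamental limits for learning hidden Markov model parameters," arXiv:2106.12936, 2021.

[10] Y. Han, T. Jiang and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," arXiv:2404.15454, 2024.

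[11] Y. Peres and A. Quas, "Entropy rate for hidden Markov chains with rare transitions," arXiv:1012.2086, 2010.

[12] L. Le Cam and G. L. Yang, "On the preservation of local asymptotic normality under information loss," *Ann. Statist.*, 1988.

[13] R. van Handel, "Observability and nonlinear filtering," *Probab. Theory Related Fields*, 2009.

[14] N. Golowich, A. Moitra and D. Rohatgi, "Planning in observable POMDPs in quasipolynomial time," arXiv:2201.04735, 2022.

[15] T. Benoist, M. Fraas, Y. Pautrat and C. Pellegrini, "Invariant measure for quantum trajectories," arXiv:1703.10773, 2017.

[16] G. Han and B. Marcus, "Analyticity of entropy rate of hidden Markov chains," *IEEE Trans. Inf. Theory*, 2006.

[17] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[18] D. L. McLeish, "Dependent central limit theorems and invariance principles," *Ann. Probab.*, 1974.

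## Appendix A: Proof of Theorem 1

Throughout, $N$ is large. Parts 1–3 assume only Assumption 1 and $p_{\min}:=\min_{ij}P_{ij}\ge1/N$. Part 4 derives this bound from the hypothesis of the theorem.

Let $p_t$ be the law of $x_t$ given $\mathcal F_t$, with the process continued past time $N$ where necessary. Let $S_t(g)$ be the score of the first $t$ observations. It is a martingale, and Fisher's identity gives
$$S_t(g)=\mathbb E\Big[\sum_{0<\tau<t}g(x_{\tau-1},x_\tau)\,\Big|\,\mathcal F_t\Big],\qquad J(g)\le N\max_i\sum_jP_{ij}|g_{ij}|^2.\tag{6}$$
In particular, $r_N\ge N^{-1/2}$. We extend scores linearly to the complexification $\mathcal T_{\mathbb C}$, with $J(g)=\mathbb E|S(g)|^2$.

We use the *sub-mean inequality*. If $f$ is holomorphic on a polydisc in $\mathbb C^m$ and $q>0$, then the supremum of $\|f\|^q$ on the polydisc of half the radius is at most $4^m$ times its average over the whole polydisc. This holds for any norm, because $\|f\|^q$ is plurisubharmonic.

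### 1) Forgetting without mixing

Let $D_y=\operatorname{diag}(B_{\cdot y})$. For a complex matrix $Z$ and a word $w$ of length $\ell$, put
$$M_Z(w)=D_{w_0}Z\cdots D_{w_{\ell-1}}Z.$$
Write $M^z=M_{P\circ e^z}$. Set $L=\lceil C_0\log N\rceil$ and $\mathcal D=\{z\in\mathbb C^{X\times X}:\|z\|\le1/(20L)\}$. Expanding over hidden paths shows that, for $z\in\mathcal D$ and $1\le\ell\le L$,
$$\|M^z(w)/M^0(w)-1\|\le e^{1/20}-1<0.052.\tag{7}$$

Call $w\in\mathcal Y^L$ *good* if, for all $z\in\mathcal D$ and all $i,j$, the matrix $M=M^z(w)$ satisfies
$$\Big|\frac{M_{ij}M_{11}}{M_{i1}M_{1j}}-1\Big|\le N^{-7}.$$

**Lemma 2.** If $C_0=C_0(B)$ is large enough, then from any initial state, $L$ consecutive observations form a good word with probability at least $1-N^{-6}$.

*Proof.* Let $\wedge^2M$ be the matrix of $2\times2$ minors of $M$, and put
$$F_\ell(Z)=\sum_{w\in\mathcal Y^\ell}\|\wedge^2M_Z(w)\|_{\rm op}^{1/2}.$$
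By Cauchy–Binet, $F_{\ell+\ell'}\le F_\ell F_{\ell'}$.

Suppose first that $Z$ is stochastic, and start its chain from the uniform distribution. Row $i$ of $M_Z(w)$ equals $m_iq_i$, where $m_i=\Pr[w\mid x_0=i]$ and $q_i$ is the law of $x_\ell$ given $w$ and $x_0=i$. Let $q$ be the law of $x_\ell$ given $w$ alone. Every minor has modulus at most
$$C\Big(\sum_im_i\Big)\sum_im_i\|q_i-q\|.$$
Cauchy–Schwarz, the rank condition and Pinsker's inequality give
$$F_\ell(Z)^4\le C\,\mathbb E\|q_{x_0}-q\|^2\le C\,\mathbb E\|(q_{x_0}-q)B\|^2\le C\,I(x_0;y_\ell\mid y_0,\dots,y_{\ell-1}).$$
These mutual informations sum to at most $\log X$. Thus $F_\ell(Z)\le1/2$ for some $1\le\ell\le\ell_0(B)$.

By uniform continuity, the same $\ell$ gives $F_\ell\le3/4$ for all complex matrices within a distance $2c_0(B)$ of $Z$. Submultiplicativity yields $F_\ell\le Ce^{-c\ell}$ there, for all $\ell$. By the sub-mean inequality,
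$$\sum_{w\in\mathcal Y^L}\ \sup_{\|Z-P\|\le c_0}\|\wedge^2M_Z(w)\|_{\rm op}^{1/2}\le Ce^{-cL}.\tag{8}$$

The first and last factors $P$ in $M^0(w)$ make all its entries comparable within a factor $CN^2$. If $w$ is not good, some minor of some $M^z(w)$ therefore has modulus at least $cN^{-11}\|M^0(w)\|^2$. The probability of $w$ is at most $X\|M^0(w)\|$. By (8), the bad words have total probability at most $CN^6e^{-cL}$. ∎

Let $w$ be good and $M=M^z(w)$ with $z\in\mathcal D$. Let $v$ and $\omega$ be nonzero vectors whose nonzero entries have arguments in $[-1/4,1/4]$. Then
$$\frac{vM\omega}{vM\mathbb 1}=\frac{(M\omega)_1}{(M\mathbb 1)_1}\big(1+O(N^{-7})\big).\tag{9}$$
To see this, substitute $M_{ij}=M_{i1}M_{1j}M_{11}^{-1}(1+O(N^{-7}))$. By (7), all terms of the sums have arguments in $[-1,1]$, so summation increases relative errors by at most a constant factor.

Cut the record into blocks $w_0,w_1,\dots$ of length $L$, the last possibly shorter. Let $\mathcal G_k\in\mathcal F_{kL}$ be the event that $w_0,\dots,w_{k-1}$ are good. Then $\Pr[\mathcal G_k^c]\le N^{-5}$. Define
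$$v_k(z)=\pi_0M^z(w_0\cdots w_{k-1}),\qquad R_k(z)=\frac{v_k(z)M^z(w_k)\mathbb 1}{\big(v_k(z)\mathbb 1\big)\big(p_{kL}M^0(w_k)\mathbb 1\big)}.$$
When $P\circ e^z$ is stochastic, $R_k$ is the conditional likelihood ratio of block $k$. Its derivative at zero in a direction $g\in\mathcal T_{\mathbb C}$ is the score increment $s_k(g)$ of that block. Thus $S=\sum_ks_k$ and $J(g)=\sum_k\mathbb E|s_k(g)|^2$.

**Lemma 3.** On $\mathcal G_k$, the function $R_k$ is holomorphic on $\mathcal D$, and
$$|R_k(z)-1|\le7L\|z\|,\qquad |s_k(g)|\le7L\|g\|.$$
The derivative of $p_{kL}$ in the direction $P\circ g$ has the form $p_{kL}\circ a$, with $\|a\|\le7L\|g\|$.

*Proof.* We show by induction that $v_k(z)=\kappa\,p_{kL}\circ(1+\zeta)$, with a scalar $\kappa\ne0$ and $\|\zeta\|\le0.1$. This is clear for $k=0$.

If $w_k$ is good, goodness at $z=0$ and (7) give
$$M^z(w_k)_{ij}=\alpha_i\,p_{(k+1)L}(j)(1+\zeta_{ij}),\qquad \alpha_i>0,\quad|\zeta_{ij}|\le0.06.$$
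Take $\kappa\sum_ip_{kL}(i)\alpha_i(1+\zeta_i)$ as the next scalar. It is nonzero, and the next relative error is at most $0.06\cdot1.1/0.9<0.1$.

It follows that $R_k(z)$ stays within $1/3$ of one on $\mathcal D$. So does each ratio $v_k(z)_i/(p_{kL}(i)\,v_k(z)\mathbb 1)$ with $p_{kL}(i)>0$. All these functions equal one at $z=0$, and the Schwarz lemma gives the bounds. ∎

### 2) Coordinates

Given $g\in\mathcal T_{\mathbb C}$ and $\theta\in\mathbb C^X$, put
$$u=\sum_{t=0}^{L-1}P^t\theta,\qquad h_{ij}=g_{ij}+u_i-u_j+(P^L\theta)_i.\tag{10}$$
Then $\sum_jP_{ij}h_{ij}=\theta_i$. Hence $P\circ e^h$ has unit row sums exactly when
$$\theta_i=-\sum_jP_{ij}\big(e^{h_{ij}}-1-h_{ij}\big)\quad\text{for all }i.\tag{11}$$

**Lemma 4.** For $\|g\|\le1/(100L)$, equations (10)–(11) have a solution that is holomorphic in $g$, is real for real $g$, and satisfies
$$\|h\|\le\frac1{80L},\qquad|\theta_i|\le\sum_jP_{ij}|h_{ij}|^2,\qquad\|h-g\|\le3L\|\theta\|\le3L\|h\|^2.\tag{12}$$
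Set $Q_g=P\circ e^h$. Every stochastic $Q$ with $\rho(P,Q)\le1/(200L)$ equals $Q_g$ for some real $g$.

*Proof.* On the ball $\|\theta\|\le(50L)^{-2}$ we have $\|h\|\le1/(80L)$. The right side of (11) maps this ball into itself, with Lipschitz constant at most $2(80L)^{-1}\cdot3L<1/2$. Iteration from zero therefore converges uniformly to the unique fixed point in the ball. This gives holomorphy, reality and (12).

Conversely, given $Q$, let $h=\log(Q/P)$ and $\theta_i=\sum_jP_{ij}h_{ij}$, and solve (10) for $g$. Then $g\in\mathcal T$ and (11) holds. Also $\|\theta\|\le\|h\|^2$ and $\|g\|\le2\|h\|$. Uniqueness gives $Q=Q_g$. ∎

### 3) Linearization of the block likelihood ratios

We first control $\theta$ by the Fisher information. For a function $f$ of the state, define the norm
$$\|f\|_\circ^2=\sum_{t<N}\mathbb E(p_t|f|)^2+L\|f\|^2.$$
It is monotone in $|f|$. Since $p_tP^j|f|=\mathbb E\big[p_{t+j}|f|\,\big|\,\mathcal F_t\big]$, Jensen's inequality gives
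$$\|P^jf\|_\circ\le\sqrt2\,\|f\|_\circ\qquad(0\le j\le L).\tag{13}$$

**Lemma 5.** For $g\in\mathcal T_{\mathbb C}$ with $\|g\|\le1/(100L)$,
$$\|\theta\|_\circ^2+\sum_{t<N}\mathbb E|(P^L\theta)(x_t)|^2\le C\|g\|^2\big(1+J(g)\big).$$

*Proof.* Let dots denote derivatives in the direction $P\circ g$. Orthogonality of the score increments and the rank condition give
$$J(g)=\sum_{t<N}\mathbb E\sum_y\frac{|(\dot p_tB)_y|^2}{(p_tB)_y}\ge c\sum_{t<N}\mathbb E\|\dot p_t\|^2.$$

Let $q_t=p_tD_{y_t}/(p_tB)_{y_t}$ be the filter. Positivity of $B$ gives $\|\dot q_t\|\le C\|\dot p_t\|$. Since $\dot p_{t+1}=\dot q_tP+q_t(P\circ g)$, we obtain
$$\sum_{t<N-1}\mathbb E\|q_t(P\circ g)\|^2\le CJ(g).$$
For each $j$, the rank condition also gives
$$\mathbb E\big[|(q_t(P\circ g))_j|^2\,\big|\,\mathcal F_t\big]\ge\sum_y\Big|\sum_ip_t(i)P_{ij}g_{ij}B_{iy}\Big|^2\ge c\Big(\sum_ip_t(i)P_{ij}|g_{ij}|\Big)^2.$$
With $\bar g_i=\sum_jP_{ij}|g_{ij}|$, it follows that $\|\bar g\|_\circ^2\le C(1+J(g))$.

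By (10) and (12),
$$|\theta|\le\|h\|\Big(\bar g+2\sum_{t=0}^LP^t|\theta|\Big).$$
Take norms and use (13). Since $\|h\|\le1/(80L)$, the last term can be absorbed on the left. This gives $\|\theta\|_\circ\le C\|g\|\,\|\bar g\|_\circ$.

Finally, Jensen's inequality bounds $\mathbb E|(P^L\theta)(x_t)|^2$ by the second moment of
$$\mathbb E\big[|\theta(x_{t+L})|\,\big|\,x_t,y_t,\dots,y_{t+L-1}\big].$$
If these $L$ observations form a good word, then (9) bounds this conditional expectation by $2p_{t+L}|\theta|$. By Lemma 2, the sum over $t<N$ is at most $C\|\theta\|_\circ^2$. ∎

Define the remainders
$$e_k(g)=\big(R_k(h)-1-s_k(g)\big)\,\mathrm I\{\mathcal G_k\},$$
with $h=h(g)$ from Lemma 4. They are holomorphic in $g$ and vanish at zero. Since $Q_g\mathbb 1=\mathbb 1$, they are martingale differences, also for complex $g$.

**Lemma 6.** For $g\in\mathcal T_{\mathbb C}$ with $\beta:=L\|g\|\le1/100$,
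$$\sum_k\mathbb E|e_k(g)|^2\le C\beta^2\big(1+J(g)\big)+N^{-12}.\tag{14}$$
If $g$ is also real, then
$$D_N(P\|Q_g)=\tfrac12J(g)+O(\beta)\big(1+J(g)\big)+O(N^{-1}).\tag{15}$$

*Proof.* Cauchy's estimates and (12) give $|e_0|\le C\beta^2$.

Let $k\ge1$. Put $t_0=(k-1)L$, $t_1=kL$ and $t_2=\min\{(k+1)L,N\}$. Work on $\mathcal G_{k-1}$, and let $a$ be the vector from Lemma 3 at time $t_0$. For $t\in\{t_1,t_2\}$, define
$$G_t=a(x_{t_0})+\sum_{t_0<\tau<t}g(x_{\tau-1},x_\tau),\qquad U_t=\sum_{\tau=t_0}^{t-2}(P^L\theta)(x_\tau)-u(x_{t-1}),$$
$$W_t=\mathbb E[e^{G_t+U_t}\mid\mathcal F_t].$$
We have $|G_t|\le9\beta$ and $|U_t|\le\beta$, so $|W_t-1|\le11\beta$. By Fisher's identity, $\mathbb E[G_t\mid\mathcal F_t]=S_t-S_{t_0}$.

The terms $u_i-u_j$ in (10) telescope along a hidden path. Hence
$$W_t=\frac{vM^h(y_{t_0}\cdots y_{t-1})\mathbb 1}{p_{t_0}M^0(y_{t_0}\cdots y_{t-1})\mathbb 1},\qquad v_i=p_{t_0}(i)e^{a_i-u_i}.$$
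On $\mathcal G_k$, apply (9) to block $k-1$, once with $v$ and once with the rescaled forward vector from the proof of Lemma 3. This gives
$$R_k(h)=W_{t_2}/W_{t_1}+O(N^{-7}).$$
Write $E_t=W_t-1-(S_t-S_{t_0})$. Since $W_{t_2}-W_{t_1}=s_k+E_{t_2}-E_{t_1}$, we obtain
$$|e_k|\le C\big(|E_{t_1}|+|E_{t_2}|+\beta|s_k|+N^{-7}\big).\tag{16}$$

We now bound $E_t$. Applying Lemma 1 to each term of $G_t$ gives $\|G_tH\|_*\le C\beta\|H\|_*$ for every $H$. Therefore
$$\|e^{G_t}-1-G_t\|_*\le\sum_{m\ge2}\frac{(C\beta)^{m-1}}{m!}\|G_t\|_*\le C\beta\|G_t\|_*.$$
Also, $|e^{G_t}(e^{U_t}-1)|\le C|U_t|$. Positivity of $B$ gives $\mathbb E[|u(x_{t-1})|\mid\mathcal F_t]\le Cp_{t-1}|u|$. Consequently,
$$\mathbb E[|E_t|^2;\mathcal G_{k-1}]\le C\beta^2\,\mathbb E|S_t-S_{t_0}|^2+CL\sum_{\tau=t_0}^{t-2}\mathbb E|(P^L\theta)(x_\tau)|^2+C\,\mathbb E(p_{t-1}|u|)^2.$$

Sum over $k$ and both values of $t$. The first terms total at most $C\beta^2J(g)$. By Lemma 5, the second terms total at most $C\beta^2(1+J(g))$. The third terms total at most $C\|u\|_\circ^2\le CL^2\|\theta\|_\circ^2$, by (13), and Lemma 5 gives the same bound for them. With (16), this proves (14).

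For real $g$, the chain rule gives $D_N=\sum_k\mathbb E[R_k-1-\log R_k]$. On $\mathcal G_k$, the summand is $\frac12(R_k-1)^2(1+O(\beta))$.

On the complements, $R_k-1$ has conditional mean zero, while $|\log R_k|\le2N\|h\|$ and $|s_k|\le2N\|g\|$. These events therefore contribute $O(N^{-2})$ to both $D_N$ and $J(g)$. Now (14), (6) and Cauchy–Schwarz give (15). ∎

### 4) Central limit theorem for the score

From here on, $Lr_N\to0$. Let $P_{ij}=p_{\min}$. In (6), take $g_{ij}=1$, the rest of row $i$ equal to $-p_{\min}/(1-p_{\min})$, and all other rows zero. Then $J(g)\le2Np_{\min}$, so
$$p_{\min}\ge\frac1{2Nr_N^2}\ge\frac1N.\tag{17}$$
Thus Parts 1–3 apply.

**Lemma 7.** The $J$-orthonormal coordinates of $\xi$ converge in distribution to $\mathcal N(0,I_d)$. Moreover, $\sum_ks_k(g)^2=J(g)(1+o_p(1))$ uniformly over $g\in\mathcal T$.

*Proof.* Fix a deterministic sequence of real $g$ with $J(g)=1$, so that $\|g\|\le r_N$.

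Let $\tilde s_k$ be the conditional score of $w_k$ given $w_{k-1}$, computed as if the chain started in state 1 at time $(k-1)L$. It depends only on these two blocks, and $|\tilde s_k|\le3Lr_N$ always. On $\mathcal G_k$, relation (9) and Cauchy's estimate give $s_k=\tilde s_k+O(N^{-6})$. Omitting the first and last blocks from the second sum, we get
$$\mathbb E\Big|\sum_ks_k^2-\sum_k\tilde s_k^2\Big|\to0.$$
In particular, $\mathbb E\sum_k\tilde s_k^2\to1$.

We bound the variance over odd and even $k$ separately. Either sum has the form $\sum_{j<m}f_j$, where $m\ge N/(3L)$ and the $f_j\in[0,9L^2r_N^2]$ are the same function of consecutive disjoint windows of length $2L$. Let $\bar f(i)$ be the mean of $f_j$ when its window starts in state $i$.

The starting states form a Markov chain with matrix
$$P^{2L}=p_{\min}\mathbb 1\mathbb 1^T+\Gamma,$$
where $\Gamma\ge0$ has row sums $1-Xp_{\min}$. Put $V=\sum_{i\ge0}\Gamma^i\bar f$. The matrices $P^{2Li}$ and $\Gamma^i$ act identically on differences of distributions. Changing a starting state therefore changes the expected sum of all subsequent $f_j$ by at most $\|V\|$. By the Markov property,
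$$\operatorname{Var}\sum_jf_j\le\big(9L^2r_N^2+2\|V\|\big)\,\mathbb E\sum_jf_j.\tag{18}$$

Let $m'=\lfloor m/2\rfloor$ and $V'=\sum_{i<m'}\Gamma^i\bar f$. By (17), $m'p_{\min}\to\infty$. Since $V=V'+\Gamma^{m'}V$, it follows that $\|V\|\le2\|V'\|$.

For $j\ge m'$, the law of the $j$th starting state dominates $p_{\min}\sum_{i<m'}\mathbb 1^T\Gamma^i$. Hence
$$2\ge\mathbb E\sum_jf_j\ge m'p_{\min}\|V'\|.$$
Thus $\|V\|\to0$, and (18) gives $\sum_ks_k^2\to_p1$.

By Lemmas 2 and 3, we also have $\mathbb E\max_ks_k^2\to0$. The sum of a martingale difference array with these two properties converges to $\mathcal N(0,1)$ [18, Thm. 2.3]. The Cramér–Wold device gives the first claim. Polarization in a $J$-orthonormal basis gives the second. ∎

### 5) Uniform expansion and efficiency

Choose a basis of $\mathcal T$ that is orthonormal for the Frobenius inner product and orthogonal for $J$. Order it so that the $J$-norms satisfy $\lambda_1\ge\dots\ge\lambda_d$. Then $\lambda_d\ge1/(Xr_N)$.

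Write $z_1,\dots,z_d$ for the coordinates of $g$, and put $\varrho=4X\delta$. The polydisc $|z_j|\le\varrho$ covers all $Q_g$ with $\rho(P,Q_g)\le3\delta$. We have $\lambda_d\varrho\ge1$ and $L\varrho\to0$.

Consider the holomorphic map
$$f(z)=\Big(\sum_ke_k,\ e_0,\ e_1,\dots\Big)$$
with the Euclidean norm $\|\cdot\|_2$. By martingale orthogonality and (14), on the polydisc of radius $2\varrho$,
$$\mathbb E\|f(z)\|_2\le CL\varrho\Big(1+\sum_j\lambda_j|z_j|\Big).$$

Let $A_j$ be the supremum of $\|f\|_2$ over the points with $z_1=\dots=z_{j-1}=0$ and $|z_j|,\dots,|z_d|\le\varrho$. The sub-mean inequality in the free variables, together with the ordering of the $\lambda_j$, gives
$$\mathbb EA_j\le CL\varrho\cdot\lambda_j\varrho.$$
Now set $z_1,z_2,\dots,z_d$ to zero in turn. By the Schwarz lemma, step $j$ changes $f$ by at most $2A_j|z_j|/\varrho$. Since $f(0)=0$, we obtain, uniformly on the polydisc of radius $\varrho$,
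$$\|f(z)\|_2\le O_p(L\varrho)\sum_j\lambda_j|z_j|=o_p(1)\,|g|_J.\tag{19}$$

With high probability all the events $\mathcal G_k$ hold. For real $g$, Lemma 3 then gives
$$l_N(Q_g)-l_N(P)=\sum_k(s_k+e_k)-\tfrac12\big(1+O(L\delta)\big)\sum_k(s_k+e_k)^2.$$
Together with (19) and Lemma 7, this proves (5).

It remains to prove efficiency. We have $\|\xi\|\le r_N|\xi|_J=o_p(\delta)$, so $\rho(P,Q_\xi)\le\delta$ with high probability. Write $\hat P=Q_{\hat g}=P\circ e^{\hat h}$. Comparing (5) at $\hat g$ and at $\xi$ gives
$$|\hat g-\xi|_J^2\le o_p(1)\big(1+|\hat g|_J^2+|\xi|_J^2\big).$$
Hence $|\hat g-\xi|_J=o_p(1)$ and $\|\hat h\|=O_p(r_N)$.

By (12), $e^{\hat h}-1=\hat g+O_p(Lr_N^2)$. This gives the first relation in (1). Also by (12),
$$\|\hat P-P-P\circ\hat g\|\le CL\|\hat h\|\,\|P\circ\hat h\|=o_p(1)\,\|\hat P-P\|.$$
Since $P\circ\hat g=P\circ\xi+o_p(\sigma_N)=O_p(\sigma_N)$, this gives the second relation. Finally, (15) gives (2). ∎

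## Appendix B: Proof of Theorem 2

### 1) Tests

Under either hypothesis, $P$ can be tested against each $Q$ with $2\delta<\rho(P,Q)\le4\delta$, with error probabilities that tend to zero uniformly.

In case (a), accept $P$ when $\rho(\tilde P,P)\le\delta$.

In case (b), put $n=n(P,\delta)$ and take a majority vote over consecutive segments of length $n$. Conditional on the past and on the hidden state at the start of a segment, its vote is correct with probability at least $3/4$. For every $Q$ with $\rho(P,Q)\ge\delta$, Azuma's inequality therefore bounds both errors by $e^{-cN/n}$, from any initial distributions.

### 2) The Fisher information is large

Suppose that $p_{\min}<1/N$. Multiply that entry by $e^{3\delta}$ and compensate in the largest entry of its row. The resulting matrix is at distance $3\delta$ from $P$. The two chains can be coupled to agree for $N$ steps with probability at least $1-4\delta$, which contradicts Part 1. Thus $p_{\min}\ge1/N$ for large $N$, and Lemmas 2–6 apply.

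For real $g$ with $\|g\|=3\delta$, relation (12) gives $\rho(P,Q_g)=3\delta(1+o(1))$. By Part 1, $D_N(P\|Q_g)\to\infty$ uniformly over such $g$. By (15), $J(g)\to\infty$ uniformly as well. Hence $r_N=o(\delta)$.

### 3) Localization

In case (a), with high probability the polytope of Step 2 contains the ball of radius $\delta$ about $P$ and lies in the ball of radius $3\delta$. Theorem 1 applies.

In case (b), round the entries of a stochastic $Q$ up to multiples of $N^{-3}$ and normalize the rows. The resulting matrices $Q'$ form a set of size $N^{O(X^2)}$, and
$$Q\le(1+XN^{-3})Q',\qquad\|Q-Q'\|\le XN^{-3}.$$
Thus $l_N(Q)\le l_N(Q')+\log2$. Since $p_{\min}\ge1/N$ and $\delta\ge r_N\ge N^{-1/2}$, the inequality $\rho(P,Q)\ge2\delta$ implies $\rho(P,Q')\ge\delta$.

For such a $Q'$, split according to the decision of the test in Part 1 and change measure on its acceptance region. This gives
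$$\Pr\nolimits_P\big[l_N(Q')\ge l_N(P)-\log(10X)\big]\le(1+10X)e^{-cN/n}.$$
Since $N/(n\log N)\to\infty$, a union bound shows that, with high probability,
$$\sup_{\rho(P,Q)\ge2\delta}l_N(Q)\le l_N(P)-\log(5X).\tag{20}$$
Hence $\rho(P,\hat P_{\rm ML})<2\delta$ with high probability, and Theorem 1 applies.

### 4) Unknown initial distribution

Suppose that the first block is good. By (9), replacing $\pi_0$ by the uniform distribution changes $l_N(Q)-l_N(P)$ by $O(L\delta+N^{-7})$, uniformly over $\rho(P,Q)\le3\delta$. So (5) is unaffected.

The proof of (20) allows any initial distribution on its left side. On its right side, the uniform start lowers $l_N(P)$ by at most $\log X$. The localization is therefore also unaffected. ∎

## Appendix C: Proof of Theorem 3

### 1) Efficiency of maximum likelihood

Put $\Lambda=\log(1/\varepsilon)$, which has the order of $\log N$. Take $\delta=\Lambda^{-2}$ and $n=\lceil\Lambda^6/\varepsilon\rceil$. By Theorem 2(b), it suffices to show that $n(P,\delta)\le n$. The estimates below are uniform in the alternative and in the initial state.

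A *sojourn* is a maximal time interval spent in one state. Under $P$, with high probability, the first $\lceil\Lambda^{11/2}\rceil$ sojourns end before time $n/2$. For each state, they include at least $K=\lceil\Lambda^5\rceil$ sojourns, one of which is longer than $2/\eta$.

Let $\rho(P,Q)\ge\delta$. We consider two cases.

*Case 1: $Q_{ii}\le1-\eta^{1/4}$ for some $i$.* Accept $P$ if, in some window of $\lceil1/\eta\rceil$ times, the averages of $\varphi_i(y_t)$ and of $\varphi_i(y_t)\varphi_i(y_{t+1})$ are both within $\eta^{1/3}$ of one.

Let $\nu$ be the fraction of a window spent in state $i$. Under any transition matrix $Z$, these averages equal $\nu$ and $Z_{ii}\nu$ up to $\eta^{2/5}$, for all windows simultaneously, with high probability. This follows from (4) and Azuma's inequality, applied separately to odd and even times.

Under $P$, a window inside a long sojourn leads to acceptance. Under $Q$, no window does, because $\eta^{1/3}=o(\eta^{1/4})$.

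*Case 2: $Q_{ii}>1-\eta^{1/4}$ for all $i$.* Under both matrices, with high probability, the first $\lceil\Lambda^6\rceil$ sojourns each last at least $\eta^{-1/8}$ steps.

Label each time by the state $i$ that maximizes the average of $\varphi_i$ over the next $\lceil\Lambda^2\rceil$ observations. By Hoeffding's inequality, with high probability every window without a switch is labelled correctly. Discard runs of equal labels shorter than $3\Lambda^2$. This recovers the first $\lceil\Lambda^{11/2}\rceil$ sojourns, as far as they end before time $2n/3$, with endpoint errors $O(\Lambda^2)$.

Reject $P$ unless these decoded sojourns end before time $3n/5$ and include $K$ in each state. Otherwise, estimate each row from the mean length and the destination frequencies of the first $K$ sojourns in that state. Accept $P$ if this estimate is within $\delta/2$ of $P$ in the distance $\rho$.

The true sojourns in a given state are independent, with geometric lengths. The exit probability is therefore estimated with relative error $O_p(K^{-1/2})=o_p(\delta)$. The destination probabilities are estimated with absolute error of the same order. The decoding errors are negligible in comparison.

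Under $P$, all destination probabilities equal $1/(X-1)$, so the test accepts with high probability. Under $Q$, acceptance would force $\rho(P,Q)\le\delta/2+o_p(\delta)$, so the test rejects with high probability. This proves (a).

### 2) Failure of moments

In this part, constants may also depend on $m$. Let $T(w)$ be the vector of counts of length-$m$ words in $w$.

Consider the differences $T(w)-T(w')$, where $w$ and $w'$ have equal lengths and share their first and last $m-1$ symbols. They generate a subgroup $\mathcal H$ of $\mathbb Z^{\mathcal Y^m}$, so finitely many of them generate $\mathcal H$. Every $\Delta\in\mathcal H$ is a sum of at most $C\|\Delta\|$ of these generators and their negatives.

Fix a symbol $y^*$. Padding both words of a pair with copies of $y^*$ does not change their difference. We may thus assume that all generating words have a common length $\ell$, and that they begin and end with $m-1$ copies of $y^*$.

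Couple the record $y$ with an independent, identically distributed sequence $y'$ drawn from row 1 of $B$, so that $y_t=y'_t$ whenever $x_t=1$. We have
$$\Pr[x_t\ne1]\le X\varepsilon/\eta=o(N^{-1/2}).$$
The two sequences therefore differ in $o_p(\sqrt N)$ places. With high probability they share their first and last $m-1$ symbols. On that event, $\Delta=T(y)-T(y')$ lies in $\mathcal H$, and $\|\Delta\|=o_p(\sqrt N)$.

Cut time into segments of length $\ell$. Call a segment *free* if the chain is in state 1 throughout it and its observations begin and end with $m-1$ copies of $y^*$. With high probability there are at least $cN$ free segments.

Condition on the hidden path, on the set of free segments, and on both sequences outside these segments. Then $\Delta$ is fixed. Up to a common fixed vector, $T(y')=A$ and $T(y)=A+\Delta$, where $A$ is the sum of the independent, identically distributed count vectors of the free segments.

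Take a generator $T(w)-T(w')$. Except with probability $e^{-cN}$, at least $cN$ free segments equal $w$ or $w'$. Condition on which segments these are and on all the others. Shifting $A$ by the generator then shifts a binomial variable by one, at a cost of at most $C/\sqrt N$ in total variation.

By the triangle inequality, the conditional laws of $A$ and $A+\Delta$ are within $C\|\Delta\|/\sqrt N=o_p(1)$ in total variation. Averaging over the conditioning proves (b). ∎
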